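# Deciding the Existence of Products of Concurrent Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when finitely many recursive threads can be replaced, for the purpose of verification, by one *product program*. The input is a *skeleton*: a visibly pushdown grammar for each thread, and a symmetric relation that says which statements of different threads commute. A product is a finite system of Horn clauses that captures partial correctness under every meaning of the statements that respects this relation. Cheng and Farzan construct products for threads that are disjoint, all tail-independent, or all head-independent. We determine exactly which skeletons have a product, and we prove that deciding this is PSPACE-complete. The only obstruction is the presence of arbitrarily long *pipelines*, which are patterns that copy the content of one call stack to the next. If pipelines have bounded length, then the dependence graphs of the runs have bounded treewidth and a product can be computed. For that fixed skeleton, verification over explicitly given finite data then takes polynomial time. If pipelines have unbounded length, the same verification problem is undecidable.

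## 1 Introduction

A product program lets a sequential verifier reason about several computations at once. One way to obtain it is to start from the parallel composition and keep enough interleavings to represent all others up to the reordering of commuting statements [12, 13]. For iterative threads a product always exists, because the parallel composition is itself an iterative program.

For recursive threads, existence is already a problem. Two threads with finite data can simulate a Turing machine [21], whereas one thread can be analyzed by procedure summaries. Cheng and Farzan [7] show that commutativity can close this gap. Their *well-nested shuffle* keeps the interleavings that run on one stack. It represents all interleavings when the threads are disjoint, as in hypersafety verification. It also does so under shared memory if all threads are *tail-independent* or all are *head-independent*. Roughly, this means that shared memory is accessed only while the recursion descends, or only while it unwinds.

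These conditions are sufficient, but they do not locate the boundary. Consider the following procedures, each of which acts both before and after its recursive call.

```
f() { a; if (*) f(); a' }        g() { b; if (*) g(); b' }
```

We compose them in three ways. Statements of different threads commute unless they are listed as conflicting.

| | Threads | Conflicts | Product |
|---|---|---|---|
| PARALLEL | `f()` and `g()` | $a$ with $b$, and $a'$ with $b'$ | none |
| HANDOVER | `f()` and `g()` | $a'$ with $b$, and $b'$ with $a$ | exists |
| REPEATED | `while(*) f()` and `while(*) g()` | $a'$ with $b$, and $b'$ with $a$ | none |

In HANDOVER, `f` can pass its stack to `g` as it unwinds. The well-nested shuffle misses some of these behaviours, but a product still exists, because the stack can be passed only once. REPEATED has the same procedures and the same conflicts, but it can pass a stack back and forth without end. The answer therefore depends on how the conflicts sit in the control structure. With more threads, data can also travel through intermediaries that are available only at certain moments.

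This raises the question that we answer here: *given the control structure of recursive threads and a commutativity relation, can one decide whether any product exists?* As in [7], the product must be justified by commutativity alone. It has to be correct for every meaning of the statements under which the given pairs commute. We allow it to be any finite system of Horn clauses over program states and saved frames.

Our first contribution is an exact characterization (Section 3). We define *pipelines* directly from the grammars, and we show that a product exists if and only if their length is bounded. The main step is a structure theorem: bounded pipelines force the dependence graphs of all runs to have bounded treewidth (Section 4). Known techniques then turn the treewidth bound into a product. Conversely, unbounded pipelines make verification undecidable even over finite data (Section 5).

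Our second contribution is that the characterization is effective. The existence of a product is PSPACE-complete when the grammars, the relation, and the number of threads are all part of the input (Section 6). When a product exists, one can be computed. Proofs are in Appendix A.

## 2 Background

### 2.1 Languages and Grammars

A *visibly pushdown alphabet* [2] is partitioned into calls $c$, returns $r$, and internals $a$. A *well-matched visibly pushdown grammar* has productions of the forms $X\to\epsilon$, $X\to aY$, and $X\to cYrZ$. We assume one start symbol and no useless nonterminals.

Draw an edge from $X$ to each nonterminal on the right of a production of $X$. We call the strongly connected components of this graph *colours*. A colour is *nonlinear* if it contains all three nonterminals of some production $X\to cYrZ$. Otherwise it is *linear*.

A *pump* of a colour $C$ is a derivation $X\Rightarrow^+uXv$ with $X\in C$ and terminal words $u,v$. Let $\mathrm{Left}(C)$ be the set of letters that occur in some such $u$, and let $\mathrm{Right}(C)$ be the corresponding set for $v$. We use three elementary facts.

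- Pumps of one colour compose. Hence, if $C$ has a pump, then each $X\in C$ has a single pump with all of $\mathrm{Left}(C)$ in $u$ and all of $\mathrm{Right}(C)$ in $v$.
- If $v\ne\epsilon$, then some call in $u$ is matched in $v$.
- If $C$ is nonlinear, then every letter derivable from $C$ is in $\mathrm{Left}(C)\cap\mathrm{Right}(C)$.

### 2.2 Concurrent Recursive Programs

The *threads* $P_1,\dots,P_n$ are languages given by such grammars, with disjoint alphabets and disjoint nonterminals. Let $\Sigma$ be the union of the alphabets. A *run* is a word of the shuffle $P=P_1\parallel\dots\parallel P_n$, and its positions are *events*. An *arc* joins a call to the return that matches it in its own thread. Arcs of one thread never cross.

A *semantics* consists of a set $Q$ of states, a set $\Gamma$ of stack symbols, and a relation $\delta_a$ for each letter $a$. A state holds the shared variables and the current frames, and a stack symbol is a saved frame. For an internal letter, $\delta_a\subseteq Q\times Q$. For a call or a return, $\delta_a\subseteq Q\times\Gamma\times Q$, and the symbol is pushed on or popped from the stack of the letter's thread. Both $Q$ and $\Gamma$ may be infinite.

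For $\mathsf{pre},\mathsf{post}\subseteq Q$, the triple $\{\mathsf{pre}\}P\{\mathsf{post}\}$ holds if no run, started with empty stacks, leads from a state in $\mathsf{pre}$ to a state outside $\mathsf{post}$.

### 2.3 Commutativity and Reductions

A *commutativity relation* $I$ is a symmetric set of pairs of letters from different threads. Letters of different threads *conflict* if their pair is not in $I$. Two words are *equivalent* if one is obtained from the other by repeatedly swapping adjacent letters related by $I$. A *reduction* is a subset of $P$ that meets every equivalence class of runs. The relation $I$ is *sound* for a semantics if, for each $(a,b)\in I$, the words $ab$ and $ba$ induce the same relation on configurations.

A *skeleton* consists of the grammars and $I$. Each skeleton has a *finite-data verification problem*: given an explicit finite semantics for which $I$ is sound, and given $\mathsf{pre}$ and $\mathsf{post}$, decide the triple.

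## 3 Products and Pipelines

### 3.1 Product Programs

The products of [7] are grammars or automata, which are then encoded as Horn clauses. We take the last form as the definition, so that our negative results do not depend on a particular way of aligning stacks.

**Definition 3.1 (Product).** A *product* for a skeleton is a finite set of function-free Horn clauses. Its variables range over states and stack symbols, and its constraints are Boolean combinations of equality, the relations $\delta_a$, $\mathsf{pre}$, and $\mathsf{post}$. For every semantics for which $I$ is sound, and for all $\mathsf{pre}$ and $\mathsf{post}$, the clauses must be satisfiable exactly when $\{\mathsf{pre}\}P\{\mathsf{post}\}$ holds.

A procedure summary describes one contiguous part of a run. The products that we construct summarize several parts together, in the manner of split-width [10].

**Definition 3.2 ($k$-Segment Shuffle).** An *atom* of a word is the pair of ends of an arc, or an event that is on no arc. A *$k$-decomposition* is a binary tree whose leaves are the atoms, such that the events below each node form at most $k$ intervals of the word. The *$k$-segment shuffle* is the set of runs that are empty or have a $k$-decomposition.

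The well-nested shuffle is contained in the 2-segment shuffle.

The *dependence graph* $G(w)$ has the events of $w$ as vertices. Besides the arcs, it has *thread edges* and *conflict edges*. A thread edge joins consecutive events of one thread. For conflicting letters $a$ and $b$, a conflict edge joins an $a$-event and a $b$-event that have no $a$ or $b$ between them. The degree of $G(w)$ is bounded in terms of $|\Sigma|$.

### 3.2 Pipelines

A thread can handle an unbounded amount of data only by repeating a pump. If one side of the pump contains both $a$ and $b$, the thread can receive a stream through $a$ and forward it at once through $b$. If $a$ and $b$ are on opposite sides, it can keep the stream on its stack in between. A *sketch* records these opportunities and forgets the rest of the run.

**Definition 3.3 (Sketch).** The *sketch grammar* of a thread is obtained by erasing all terminals from its productions and adding, for each colour $C$ and each $X\in C$,

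$$
\begin{aligned}
X&\to[ab]\;X &&\text{for } a,b\in\mathrm{Left}(C),\\
X&\to X\;[ab] &&\text{for } a,b\in\mathrm{Right}(C),\\
X&\to\langle_a\;X\;\rangle_b &&\text{for } a\in\mathrm{Left}(C),\ b\in\mathrm{Right}(C).
\end{aligned}
$$

Its words are *sketches*. An occurrence of the single symbol $[ab]$ is a *relay*, and a matching pair $\langle_a\cdots\rangle_b$ is a *store*. Both are *markers*, with two *ports* labelled $a$ and $b$.

Deleting a marker from a sketch leaves a sketch. In the sketch grammar, each nonterminal derives $\epsilon$ and derives every nonterminal reachable from it. If its colour is nonlinear, then $X\Rightarrow^*XX$.

**Definition 3.4 (Pipeline).** Choose one sketch per thread, and give each symbol a real *time*, strictly increasing along each sketch. Two ports can be *joined* if their symbols have the same time and their letters conflict.

A *pipeline* is a sequence of distinct markers, each with one port designated as its entry and the other as its exit, in which each exit is joined to the next entry. Its *length* is its number of stores. It is a *circuit* if it has positive length and its last exit is also joined to its first entry.

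The skeleton is *tame* if the lengths of its pipelines are bounded, and *wild* otherwise.

We always delete the markers that are not on the pipeline. A pipeline may traverse a store backwards in time. This corresponds to guessing data and checking it later.

**Example 3.5.** The procedure `f` contributes stores $\langle_a\ \rangle_{a'}$, and `g` contributes stores $\langle_b\ \rangle_{b'}$. In PARALLEL, two stores that open together and close together form a circuit.

In HANDOVER, a relay cannot occur in the interior of a pipeline, since that needs three threads. Consecutive stores meet where one closes and the other opens. Three stores would therefore include two non-nested stores of one thread, which is impossible. So HANDOVER is tame. In REPEATED, the loops supply any number of non-nested stores, and the skeleton is wild.

The well-nested shuffle is not a reduction for HANDOVER. Write $c,r$ and $c',r'$ for the calls and returns, and consider the run $(ca)^4(a'rc'b)^4(b'r')^4$. The arcs of the second calls of the two threads cross in every equivalent run.

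**Proposition 3.6.** *A skeleton with a circuit is wild.*

### 3.3 The Characterization

**Theorem 3.7 (Existence of Products).** *For every skeleton, the following are equivalent.*

1. *The skeleton is tame.*
2. *The graphs $G(w)$, for $w\in P$, have bounded treewidth.*
3. *For some $k$, the $k$-segment shuffle is a reduction.*
4. *The skeleton has a product.*
5. *Its finite-data verification problem is decidable in polynomial time.*
6. *Its finite-data verification problem is decidable.*

Section 4 gives (1)⇒(2)⇒(3)⇒(4). A fixed set of function-free Horn clauses can be evaluated over a finite structure in polynomial time, so (4)⇒(5)⇒(6). Section 5 gives (6)⇒(1).

For a first application, call a colour *two-sided* if $\mathrm{Left}(C)$ and $\mathrm{Right}(C)$ each contain a letter that has a conflict.

**Corollary 3.8.** *If at most one thread has a two-sided colour, then the skeleton has a product.*

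Indeed, a store in the interior of a pipeline comes from a two-sided colour, and consecutive stores belong to different threads. So pipelines have length at most three.

A tail- or head-independent thread in the sense of [7, Section 5] has no two-sided colour. Three repetitions of a two-sided pump would give an arc with conflicting letters before, inside, and after it, which both conditions exclude. The corollary therefore permits any mixture of the two kinds of threads, each possibly in a loop, together with one unrestricted thread. Its product need not run on a single stack.

## 4 Constructing Products for Tame Skeletons

**Theorem 4.1 (Structure of Tame Skeletons).** *The dependence graphs of the runs of a tame skeleton have bounded treewidth.*

The difficulty is that large treewidth supplies many disjoint paths in $G(w)$, whereas a pipeline needs paths that move *together* from one stack to the next. Paths that leave a stack together may afterwards move on very different time scales.

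The proof collects parts of a run that do move together into a *band*. Tameness forces a band to have the shape of a bounded tree, with nonlinear recursion in at most one place. Large treewidth then sends a large flow through arcs that are short on the scale of the band. These arcs generate a second band inside the first. One half of the second band is free of further nonlinear recursion, and conservation of flow lets us repeat the argument in that half. Finally, the bound on the size of bands shows that this descent cannot continue forever.

The remaining steps adapt established techniques for behaviours of bounded treewidth [1, 10, 20]. Fix a total order on $\Sigma$, and call a word *least* if it is lexicographically least in its equivalence class.

**Proposition 4.2.** *For each $t$ there is a $k$ with the following property. If $u$ is a nonempty prefix of a run, $u$ is least, and $G(u)$ has treewidth at most $t$, then $u$ has a $k$-decomposition.*

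Every class of runs has a least member, so this gives (2)⇒(3).

**Proposition 4.3.** *If the $k$-segment shuffle is a reduction, then a product can be computed from the skeleton and $k$.*

**Proposition 4.4.** *Given a tame skeleton, one can compute a $k$ for which the $k$-segment shuffle is a reduction.*

## 5 Undecidability for Wild Skeletons

A pipeline of length $\ell$ can carry a word of any size through $\ell$ stacks, and it can apply one step of a Turing machine at each. The semantics has finite memory and cannot know which pipeline is being followed. It therefore lets the threads start transfers freely. A counting argument shows that whatever they do, an error can be reached only through a valid computation.

**Theorem 5.1 (Undecidability).** *For every fixed wild skeleton, the finite-data verification problem is undecidable.*

## 6 Deciding Tameness

A pipeline is itself an interleaving of $n$ bracketed words, so searching for one appears to need $n$ stacks. The next lemma removes this need. Let $\chi$ be the total number of colours. The *depth* of a sketch is its largest number of nested stores, and the depth of a pipeline is the largest depth of its sketches.

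**Lemma 6.1.** *If some pipeline has depth greater than $2\chi$, then there is a circuit.*

Sketches of bounded depth form a regular language, by an analysis like the one used for downward closures of context-free languages [9].

**Lemma 6.2.** *The sketches of a thread that have depth at most $d$ are recognized by a finite automaton whose states can be stored, and whose transitions can be checked, in space polynomial in the grammar and $d$.*

**Theorem 6.3 (Deciding the Existence of a Product).** *Given a skeleton, it is PSPACE-complete to decide whether it is tame, and hence whether it has a product.*

## 7 Discussion and Limitations

**Skeletons and programs.** Theorem 3.7 describes what commutativity alone can achieve. A particular program with a wild skeleton may still be easy to verify, for instance because its data makes the long pipelines infeasible. For a tame skeleton with infinite data, the product is exact, but its clauses need not have a solution in a convenient theory.

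**Size.** We compute $k$ but give no explicit bound on it. Our PSPACE lower bound uses an unbounded number of threads, and we do not determine the complexity for a fixed number.

**Other models.** We treat terminating runs of a given finite set of threads, under a symmetric relation that does not depend on the state. Semi-commutativity, contextual commutativity, and thread creation are not covered.

## 8 Related Work

The work closest to ours is that of Cheng and Farzan [7], whose model we adopt. Their focus is on choosing single-stack products that have simple proofs, and for shared memory they give sufficient conditions for soundness. We give a necessary and sufficient condition for a product to exist. Gangamreddypalli, Enea, and Qadeer [14] extend mover-based reduction to recursive procedure calls. Enea, Farzan, and Klumpp [11] study the complexity of checking that a given reduction is sound.

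**Decidability Frontiers.** La Torre, Madhusudan, and Parlato [19] and Heußner, Leroux, Muscholl, and Sutre [16] classify communication topologies of pushdown processes. In [16], each end of a channel may be required to communicate with an empty stack. Reachability over eager runs is decidable exactly when no simple path connects two unrestricted ends, and in that case runs can be reordered to use one stack. Our relays, and the restriction on nonlinear recursion in Lemma A.3, are analogous to their forbidden paths. A topology does not record when, or how often, a process uses a channel inside a recursion. It therefore cannot separate HANDOVER from REPEATED. Kahlon [17] obtains decidability of pairwise reachability from a bound on lock chains, for threads that interact only through locks. Barloy, Cadilhac, and Ockerlund [4] classify regular schedulers by whether they shuffle deterministic context-free languages into context-free ones.

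**Bounded Treewidth.** Madhusudan and Parlato [20] explain many decidable restrictions of multi-stack systems by treewidth. Split-width [10] and multiple context-free grammars [1] give related descriptions, and Proposition 4.3 is a Horn clause version of those constructions. Seese [22] shows that unbounded treewidth makes monadic second-order logic with edge quantification undecidable. For message-passing systems, one can decide whether all behaviours meet certain *given* bounds by examining minimal violations [5, 6], and Proposition 4.4 uses this idea. These results do not decide whether the runs of a skeleton have *some* bound. Theorems 4.1 and 6.3 supply that step.

## A Proofs

### Circuits

**Proof of Proposition 3.6.** The *$N$-fold replication* of a pipeline applies each of its marker productions $N$ times in succession. A symbol at time $t$ becomes $N$ symbols at times $t+\varepsilon,\dots,t+N\varepsilon$, for a sufficiently small $\varepsilon>0$. Copies of joined ports are joined at equal times. A relay preserves the offset $\alpha\in\{1,\dots,N\}$, and a store changes it to $N+1-\alpha$.

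If a circuit has odd length, its 2-fold replication is one circuit of even length. So assume that the length is even. The $N$-fold replication then consists of $N$ disjoint circuits. Choose one opening bracket of the original circuit, delay all its copies by $\varepsilon$, and again join at equal times. Each trip around now changes the offset by one, always in the same direction. The $N$ circuits become one pipeline of length at least $N$. ∎

### The Structure Theorem

Fix a tame skeleton. By Proposition 3.6 it has no circuit. Suppose that there is a sequence of runs whose dependence graphs have treewidth tending to infinity. Fix a derivation tree for each thread of each run.

Every object below is chosen in each run of the sequence. A number is *large* if it tends to infinity along the sequence. We pass to subsequences without comment, finitely many times in all. Thus any given nonnegative quantity may be assumed to be either large or bounded, and any choice among finitely many cases may be assumed constant.

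An *instant* is a gap between consecutive positions. It is *in* an interval if it is next to a position of that interval. Only boundedly many thread and conflict edges pass over any instant.

An arc *encloses* the events of its thread that lie strictly between its ends. The *colour* of an arc produced by $X\to cYrZ$ is the colour of $Y$, and we call that node $Y$ of the derivation tree its *body*. The derivation tree gives two facts.

- **(F1)** If an arc $e$ encloses an arc $e'$, then the colour of $e'$ is reachable from that of $e$. In particular, an arc nested between two $C$-arcs is a $C$-arc.
- **(F2)** If a $C$-arc encloses two $C$-arcs that are not nested, then $C$ is nonlinear. To see this, consider the lowest common ancestor of their bodies.

**Bands.** A *band of width $N$* has pairwise disjoint intervals of the run, called *windows*. Each window is cut into $N$ consecutive *cells*, numbered $1,\dots,N$ either from left to right or from right to left. The cells $2,\dots,N-1$ are *inner*. Each window has one or more designated *tracks*. A track consists of all events of one thread in the window, and it must meet every cell. Tracks are linked in two ways.

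- Two tracks of one window have a *conflict link* if their threads have conflicting letters $a,b$ that both occur in every cell.
- Two tracks of one thread, in different windows, have an *arc link* if for every $\alpha$ some arc $e_\alpha$ joins their cells numbered $\alpha$. We call such tracks *partners*.

We require the graph of tracks and links to be connected. A *station* is a connected component under conflict links alone. An arc is *local* to a track if both its ends are in that track.

To *coarsen* a band, choose $0\le\alpha_0<\dots<\alpha_M\le N$. In every window, merge the cells $\alpha_{j-1}+1,\dots,\alpha_j$ into a new cell $j$, and discard the remaining cells. All links survive.

The arcs joining two partners $T$ and $T^*$ are nested. Since no arc of their thread crosses $e_{\alpha-1}$ or $e_{\alpha+1}$, we have:

- **(F3)** An arc with an end in an inner cell $\alpha$ of $T$ has its other end in $T$ or $T^*$, in one of the cells $\alpha-1,\alpha,\alpha+1$.

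**Lemma A.1.** *In a band of large width, each track has at most one neighbour in each thread. The stations and arc links form a tree. The number of tracks is at most a constant that depends only on the skeleton.*

*Proof.* A window has at most one track per thread, and a track has at most one partner by (F3). This proves the first claim.

Next we turn paths of links into pipelines. To *place* a symbol in a track means to apply a marker production at a node of the derivation tree, so that the symbol falls between two events of the track.

Suppose that $a$ and $b$ occur in every cell of a track $T$. We place a relay $[ab]$ in $T$ as in the proof of Ogden's lemma. Mark one event of $T$ in each cell, and descend the derivation tree, always taking a child with the most marks. At least $\log_4N$ nodes on this path have a marked child off the path. For at least half of them, such a child is on the same side, say the left. Among every third one of these nodes, two have the same nonterminal $X$. The left word of the pump between them contains three marks, and hence all events of $T$ in some cell. So $X\to[ab]X$ is available at the lower node. The left boundary of that node lies between two marks.

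Suppose next that $T$ and $T^*$ are partners, with $T$ the earlier one, and that $a$ and $b$ occur in every cell of $T$ and $T^*$ respectively. Two arcs $e_\alpha$ with even inner indices have bodies with the same nonterminal. The pump between these bodies contains a cell of $T$ on its left and a cell of $T^*$ on its right. At the inner body, we can therefore place a store with $\langle_a$ in $T$ and $\rangle_b$ in $T^*$.

Now take a simple path that begins and ends with conflict links. Place a store on each arc link, and a relay in each track that lies between two conflict links. Use the letters of the adjacent conflict links as ports. Give each symbol the first position of its window as its time. Each track receives at most one symbol, so times increase strictly in each thread. Erasing the original letters gives a pipeline with one store per arc link.

Applied to a simple cycle through an arc link, the same construction gives a circuit. So there is no such cycle, and the stations form a tree. By tameness, a simple path has boundedly many arc links, and between them it visits at most $n$ tracks. The link graph thus has bounded diameter and degree at most $n$. ∎

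A band is *closed* if it satisfies the following conditions.

- **(C1)** Every local arc joins equal or adjacent cells.
- **(C2)** Every edge with an end in an inner cell $\alpha$ of a track has its other end in that track or a linked track, in one of the cells $\alpha-1,\alpha,\alpha+1$.
- **(C3)** Each arc link has a colour $C$ such that one $C$-arc encloses both partners, and another $C$-arc lies between them.

By (F1), all arcs joining the partners in (C3) have colour $C$. A coarsening of a closed band to width at least three has the same links, by (C2), and it is again closed.

**Lemma A.2.** *Every band of large width has a coarsening of large width that extends to a closed band by adding windows and tracks.*

*Proof.* Consider all bands of large width that extend a coarsening of the given band, over all subsequences. By Lemma A.1 we can choose one with the greatest number of tracks. No coarsening of it of large width can be extended by another track. We coarsen it in four steps, each of which preserves what was obtained before.

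*Thread and conflict edges.* For each window and letter, either a large number of cells contain the letter, or a large range of consecutive cells avoids it. So we can arrange that each letter occurs in all cells of a window or in none.

Consider a conflict edge for the pair $a,b$ whose $a$-end is in an inner cell of a track. Both neighbouring cells contain $a$, so the $b$-end is at most one cell away. Thus $b$ occurs in every cell. By maximality its thread has a track in this window, and the two tracks are linked. Thread edges satisfy (C2) because tracks meet every cell.

*Local arcs.* Fix a track. Classify each quadruple $p_1<p_2<p_3<p_4$ of cell boundaries by whether some local arc has its call between $p_1$ and $p_2$ and its return between $p_3$ and $p_4$. Ramsey's theorem gives a large homogeneous set of boundaries. The answer on this set is negative, since otherwise $(p_1,p_2,p_4,p_5)$ and $(p_2,p_3,p_5,p_6)$ would give crossing arcs. Coarsening along this set yields (C1) for the track.

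*Other arcs.* Fix a track $T$. Suppose first that only boundedly many cells contain an end of an arc that leaves $T$. Keep a large range of cells without such ends. Then (C1) gives (C2) for the arcs at $T$.

Otherwise we show that $T$ has a partner after coarsening, which gives (C2) by (F3). Choose one leaving arc in each of a large number of cells. A large number of these arcs end in the same window, or in the same interval outside all windows. They are nested.

In the second case, coarsen so that each cell of $T$ has one chosen arc, and make a new window whose cells contain the other ends. This adds a track, contrary to maximality.

In the first case, say that the arc chosen in cell $\alpha$ ends in cell $\psi(\alpha)$ of another window. Let $J_\alpha$ be the integer interval with ends $\alpha$ and $\psi(\alpha)$. A large number of these intervals either share a point $\gamma$ or are pairwise disjoint.

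If they share $\gamma$, then by symmetry a large number satisfy $\alpha<\gamma\le\psi(\alpha)$. Keeping only the cells below $\gamma$ returns us to the second case, which is impossible. If they are disjoint, coarsen so that each cell contains one of them. By maximality, the thread of $T$ has a track in the other window, and that track is a partner of $T$.

*Colours.* By (F1), the colours of the arcs $e_\alpha$ of a link are constant on a large range of cells. Keep this range without its first and last cells. The arcs of these two cells witness (C3). ∎

Call a track $T$ *branching* if, for some nonlinear colour $C$, a $C$-arc encloses $T$ and a $C$-arc has an end in an inner cell of $T$.

**Lemma A.3.** *In a closed band of large width, a track with a partner is branching if and only if their link has a nonlinear colour. Any two distinct branching tracks are partners.*

*Proof.* By (C3), both tracks of a nonlinear link are branching. Conversely, let $T$ be branching through $C'$ and have a link of colour $C$. The $C'$-arc that encloses $T$ encloses the arcs of the link. The $C'$-arc with an end in $T$ is enclosed by the outer arc of (C3). Thus $C=C'$ by (F1).

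Suppose that the second claim fails. Take a shortest path between two distinct branching tracks $T,T'$ that are not partners. By the first claim and the uniqueness of partners, it begins and ends with conflict links. Form its pipeline as in Lemma A.1, and take the 2-fold replication. This pipeline is empty if the path is a single link.

Let $a$ be the letter of $T$ in the first link, and let $C$ witness that $T$ is branching. Then $a$ is derivable from $C$, so $a\in\mathrm{Left}(C)\cap\mathrm{Right}(C)$. Some $C$-arc has a body $Y$ with a boundary between two events of $T$. In the sketch grammar, $Y\Rightarrow^*YY$ and $Y\Rightarrow^*\langle_a\rangle_a$. We can therefore place both symbols of a store $\langle_a\rangle_a$ in $T$. Give them the times $t+\varepsilon$ and $t+2\varepsilon$, where $t$ is the time of the window.

Do the same in $T'$. These two stores connect the two copies of the pipeline into a circuit, a contradiction. ∎

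An instant is *clean* for a track if no local arc of the track passes over it. An instant next to the end in $T$ of an arc that leaves $T$ is clean for $T$, because arcs do not cross.

**Lemma A.4.** *Let a closed band have large width $N$. Let $H$ be a subtree of its stations, and let $T_0$ be a track in $H$. Take two instants that are clean for $T_0$, in cells $\alpha<\alpha'$ of its window, where $\alpha$, $\alpha'-\alpha$, and $N-\alpha'$ are large. This choice extends to two instants for each station of $H$, with the following properties.*

1. *They lie within boundedly many cells of $\alpha$ and $\alpha'$ respectively.*
2. *They are clean for the partner of $T_0$, if it has one in $H$.*
3. *Let $U$ consist of the events in tracks of $H$ that lie between the two instants of their station. With boundedly many exceptions, each edge leaving $U$ is an arc of a link that leaves $H$, or a local arc that passes over an instant of its station.*

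*Proof.* Propagate each instant outwards along the tree $H$. Suppose that the station of a track $S$ has its instant in cell $\beta$, and that the station of its partner $S^*$ is next. Order the arcs joining $S$ and $S^*$ in the direction of increasing cell numbers. The instant divides them into a low part, which contains $e_{\beta-1}$, and a high part, which contains $e_{\beta+1}$. Choose the new instant next to the $S^*$-end of the last low arc, on its high side. It divides the arcs in the same way, is clean for $S^*$, and is at most one cell from $\beta$. This proves (1) and (2).

Consequently, no arc of a link inside $H$ leaves $U$. By (C2), a thread or conflict edge that leaves $U$ stays in its station and passes over one of the two instants. There are boundedly many such edges. By (C2) again, the remaining edges are those listed in (3). ∎

**Flows.** A *flow* is an antisymmetric function $\varphi$ from oriented edges to $\{-1,0,1\}$. It is *conserved* at an event if its values on the outgoing edges sum to zero. The *flux* of a set of arcs is the sum of $\varphi$ over these arcs, each oriented from call to return.

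In Lemma A.4, the local arcs of a track over one of its instants all have their calls in $U$, or all have their returns in $U$. By (C1), none has both ends in $U$. Up to sign, their contribution to the flow out of $U$ is therefore their flux.

A pair $(B,T)$ is *loaded* for $\varphi$ if $B$ is a closed band of large width, $T$ is a non-branching track of $B$, and some instant in a cell $\alpha$ of the window of $T$ satisfies the following.

- **(L1)** The local arcs of $T$ over this instant have flux of large absolute value.
- **(L2)** For some large $d$, the cells $\alpha-d,\dots,\alpha+d$ are inner, and $\varphi$ is conserved on all tracks of $B$ in these cells.

**Lemma A.5.** *There is a flow with a loaded pair.*

*Proof.* A vertex set $W$ is *well-linked* if any two subsets of $W$ of the same size $m$ are connected by $m$ disjoint paths. Graphs of large treewidth have large well-linked sets [15]. We may take $W$ inside one thread. Form a band with one track that has a vertex of $W$ in every cell, and apply Lemma A.2. Let $B$ be the resulting closed band. We may assume that its width $N$ is divisible by ten.

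Choose one source from $W$ in each cell of the original track with number in $(0.2N,0.3N]$, and one sink in each cell with number in $(0.7N,0.8N]$. Let $\varphi$ send one unit along each of $N/10$ disjoint paths from the sources to the sinks.

Let $T_0$ be a branching track if there is one, and any track otherwise. By (C1), every cell is within one cell of an instant that is clean for $T_0$: if local arcs pass over an instant, move to just before the call of the outermost one. Apply Lemma A.4 to the whole tree, with clean instants near the cells $0.1N$ and $0.5N$.

The set $U$ contains all sources and no sink, so the flow out of it is $N/10$. Hence the local arcs of some track $T$ have flux of large absolute value over one of its two instants. The instants are clean for $T_0$ and its partner. By Lemma A.3, $T$ is therefore not branching. Both instants are a large number of cells away from all sources and sinks, which gives (L2). ∎

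The *rank* of a track is the number of colours of its local arcs, minus the number of colours of the arcs that enclose it. Ranks lie between $-\chi$ and $\chi$. If $S\subseteq S'$, then $\operatorname{rank}(S)\le\operatorname{rank}(S')$.

The *core* of $(B,T)$ is the connected component of $T$ in the link graph after the arc links of nonlinear colour are deleted.

**Lemma A.6.** *If $(B,T)$ is loaded for $\varphi$, then there is a pair $(B',T')$ that is loaded for $\varphi$, and a map $h$ from its core to the core of $(B,T)$, with the following properties.*

- **(M1)** *The map $h$ preserves threads, and $\operatorname{rank}(hS)\ge\operatorname{rank}(S)$ for all $S$, with strict inequality for some $S$.*
- **(M2)** *If $\operatorname{rank}(hS)=\operatorname{rank}(S)$, then $h$ maps the neighbours of $S$ in the first core to neighbours of $hS$ in the second.*

*Proof. The new band.* The arcs in (L1) form a nested chain. By (F1), some consecutive part of the chain has a single colour $C$ and flux of large absolute value. Assume that this flux is positive, since the other case is symmetric. Each arc contributes at most one. We can therefore cut an initial portion of this part into a large number of consecutive groups, each of flux exactly one.

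The calls and the returns of these groups define the cells of two partner tracks $T_c,T_r\subseteq T$. By Lemma A.2, extend a coarsening of this band to a closed band $B'$. We keep the names $T_c,T_r$ under coarsening. In each cell, the arcs that join them have flux at least one.

*Containment.* We arrange that each track of $B'$ lies in a track of $B$, within boundedly many cells of $\alpha$. For $T_c$ and $T_r$ this follows from (C1).

Suppose that it holds for $S$, and let $S'$ be linked to $S$. Each cell of $S'$ has an event adjacent to an event of $S$. By (C2) for $B$, these events lie in tracks of $B$, within boundedly many cells of $\alpha$. A large number of them lie in the same track. That track is an interval of its thread, so it contains all cells of $S'$ strictly between the first and the last of these events. Coarsen $B'$ to that range. Boundedly many such steps handle all tracks.

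Let $hS$ be the track of $B$ that contains $S$. By (L2), $\varphi$ is conserved on all tracks of $B'$.

*The new loaded track.* Deleting the link between $T_c$ and $T_r$ splits the station tree of $B'$ in two. We claim that one half $H$ has no branching track, except possibly its track $T_0\in\{T_c,T_r\}$. If $C$ is nonlinear, then $T_c$ and $T_r$ are the only branching tracks, by Lemma A.3. If $C$ is linear, then neither is branching, and the same lemma puts all branching tracks in one half. We take the other half.

Let $N$ be the width of $B'$. In each of the cells $\lfloor N/3\rfloor$ and $\lfloor2N/3\rfloor$ of $T_0$, take the instant just beyond the last end of a link arc, in the direction of the numbering. Both instants are clean for $T_0$. Apply Lemma A.4 to $H$.

The total flow out of $U$ is zero. The only link that leaves $H$ contributes at least $\lfloor N/3\rfloor$ in absolute value. So some track $T'$ in $H$ has local arcs with flux of large absolute value over one of its instants. Since the instants are clean for $T_0$, we have $T'\ne T_0$. Thus $T'$ is not branching, and $(B',T')$ is loaded. There is no nonlinear link inside $H$, because both its tracks would be branching. Hence $T_0$ is in the core of $(B',T')$.

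*The map.* Let $S$ and $S'$ be neighbours in this core. By (C2), the tracks $hS$ and $hS'$ are linked or equal. If they have an arc link, it has the same linear colour as the link between $S$ and $S'$. Since $hT_0=T$, it follows that $h$ maps the new core into the old one.

If $hS=hS'$, then $S$ and $S'$ are partners with a link of some linear colour $C'$, and $hS$ has local $C'$-arcs. The track $S$ has none: together with the two arcs of (C3), such an arc would contradict (F2). So $\operatorname{rank}(hS)>\operatorname{rank}(S)$. This proves (M2).

It remains to show that $\operatorname{rank}(T)>\operatorname{rank}(T_0)$. If $C$ is linear, the argument just given applies. If $C$ is nonlinear, then no $C$-arc encloses $T$, because $T$ has ends of $C$-arcs in inner cells and is not branching. But some $C$-arc encloses $T_0$, by (C3). ∎

**Proof of Theorem 4.1.** By Lemma A.1 there are finitely many cores up to isomorphism, viewed as graphs labelled by threads and ranks. Start from Lemma A.5, and apply Lemma A.6 until a core repeats. Properties (M1) and (M2) are preserved by composition. We obtain a map $g$ from a finite core to itself that has both properties, and so do all its positive powers.

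Some power $g^m$ has a fixed point $S$. By (M2), it maps each neighbour of $S$ to a neighbour of $S$ in the same thread. By Lemma A.1 that neighbour is unique, so it is fixed as well. The core is connected, and hence $g^m$ is the identity. This contradicts the strict inequality in (M1). ∎

### Construction of Products

**Proof of Proposition 4.2.** Let $\Delta$ bound the degree of $G(u)$. Take a rooted tree decomposition of width $t$. Attach each atom as a new leaf below a bag that contains it, and give the leaf a copy of that bag. Make the tree binary by duplicating bags.

Let $S$ be the set of events in the atoms below a node. Every edge that leaves $S$ has an end in the bag of that node. So at most $b=\Delta(t+1)$ edges leave $S$. Delete the ends of these edges from $u$, which leaves at most $2b+1$ factors.

Within one factor, the events of each thread are all in $S$ or all outside $S$. Moreover, no event in $S$ conflicts with an event outside $S$. Otherwise the factor would contain a conflict edge between their two threads, and this edge would leave $S$.

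Write the factor as $z_1\cdots z_m$, with maximal blocks that are alternately in $S$ and outside $S$. Adjacent blocks commute. Since $u$ is least, the first letters of $z_1,\dots,z_m$ increase strictly, and so $m\le|\Sigma|$. Thus $S$ consists of at most $k=2b+(2b+1)|\Sigma|$ intervals. Removing empty branches and unary nodes gives a $k$-decomposition. ∎

**Proof of Proposition 4.3.** Take a visibly pushdown automaton for each thread [2], and run these automata alongside the semantics. A *segment* is a nonempty sequence of transitions in which consecutive states agree. Its calls and returns carry stack symbols, but no condition is yet imposed on these symbols.

For $j\le2k$, we use predicates with arguments $(q_1,q_1',\dots,q_j,q_j')$. The name of a predicate records the automaton states at the ends of $j$ segments, and a set $E$ of triples. The predicate is intended to say that there are segments from $q_s$ to $q_s'$, for $1\le s\le j$, such that:

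- their concatenation is well-matched in every thread, with equal stack symbols at the two ends of each arc; and
- $E$ is the set of triples $(i,s,s')$ with $s<s'$ for which an arc of thread $i$ joins segments $s$ and $s'$.

There are four kinds of clauses.

1. An internal transition gives one segment. A call and a return of one thread, with equal stack symbols, give two segments.
2. Two consecutive segments may be glued if the first ends in the state where the second starts.
3. Two tuples with at most $2k$ segments in total may be interleaved, preserving the order of each, if no two arcs of one thread then cross. This condition depends only on the two sets $E$ and the interleaving.
4. A single segment from initial to final automaton states, which starts in $\mathsf{pre}$ and ends outside $\mathsf{post}$, implies false. If $\epsilon\in P$, so does a state in $\mathsf{pre}\setminus\mathsf{post}$.

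A non-crossing perfect matching of calls to later returns is the usual matching. Hence every derived fact has its intended meaning, and a derivation of false gives a violating run. Conversely, suppose that there is a violating run. Since $I$ is sound, there is one in the $k$-segment shuffle. Induction on its decomposition derives false. ∎

**Proof of Proposition 4.4.** Let $\Lambda$ be the set of least words that are prefixes of runs. It is prefix-closed. Let $G'(u)$ be the graph of successor edges and arcs of a word $u$.

If $u$ is a prefix of $w$, then $G(u)$ is a subgraph of $G(w)$. By Theorem 4.1 and Proposition 4.2, the nonempty words in $\Lambda$ therefore have $k_0$-decompositions for some $k_0$. It follows that their graphs $G'(u)$ have bounded treewidth. For a tree decomposition, use the atom as the bag at a leaf, and the ends of the children's intervals as the bag at an inner node.

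For $t=1,2,\dots$, test whether some $u\in\Lambda$ has $G'(u)$ of treewidth exactly $t+1$. This test is effective, by the following known facts.

- The least words form an effectively regular language [3], and visibly pushdown languages are effectively definable in monadic second-order logic (MSO) with the matching relation [2]. So the labelled graphs of $\Lambda$ are effectively MSO-definable.
- The excluded minors for treewidth at most $t$ are computable [18], so that property is effectively MSO-definable.
- MSO satisfiability over labelled graphs of treewidth at most $t+1$ is decidable [8].

Eventually the answer is negative. Appending a letter adds one vertex, and so raises the treewidth by at most one. Hence all graphs $G'(u)$ with $u\in\Lambda$ then have treewidth at most $t$. They have degree at most three. The tree built in the proof of Proposition 4.2, now applied to $G'(u)$, has at most $3(t+1)$ edges leaving each set. So $k=3t+4$ suffices. ∎

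### Undecidability

**Proof of Theorem 5.1.** A *message* is a word $\triangleright x\triangleleft$, where $x$ contains no end markers, or the reversal of such a word. The following problem is undecidable. We are given regular sets $\mathit{Init}$ and $\mathit{Fin}$ of messages, and a relation $\to$ on messages recognized by a letter-to-letter transducer. We must decide whether some message of $\mathit{Fin}$ is reachable from $\mathit{Init}$. Indeed, messages can encode padded configurations of a Turing machine. We may assume that $\to$ is reflexive and that all three objects are closed under reversal.

*The semantics.* For each ordered pair $(a,b)$ of conflicting letters there is a one-place buffer. Only $a$ can write it, when it is empty. Only $b$ can read it, which empties it. Each thread also has a private finite state. Letters related by $I$ thus access disjoint data, so $I$ is sound.

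An idle thread may start any of the following *jobs*, on buffers of its choice.

- A *source* writes a message of $\mathit{Init}$.
- A *sink* reads a message of $\mathit{Fin}$.
- A *copy* reads a message and writes it, letter by letter.
- A *forward step* has two phases. The first reads $x$ and pushes some $y$ with $x\to y$. The second pops $y$ and writes its reversal.
- A *backward step* has two phases. The first guesses $x\to y$, writes $y$, and pushes $x$. The second pops $x$ and must read its reversal.

Each executed statement may perform the next elementary action of the current phase, if it is able to. Pushing requires a call, and popping requires a return. Otherwise the statement *idles*: a call pushes a blank, a return must pop a blank, and nothing else changes.

A thread executes one phase at a time, and it is idle between the two phases of a step. Pushed letters are tagged with the kind of step and the buffer for its second phase. That phase starts when an idle thread pops a non-blank symbol, and it ends once that message has been processed. All of this needs only finite memory.

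Let $\mathsf{pre}$ say that all threads are idle, all buffers are empty, and no source has run. Let $\mathsf{post}$ fail exactly when all threads are idle, all buffers are empty, and some thread has run a source.

*A violation implies reachability.* At the end of a run all stacks are empty, so every job is complete. Each buffer has one writing thread and one reading thread, and messages are delimited. So the multiset of messages written equals the multiset of messages read.

Call a message *good* if it is reachable from $\mathit{Init}$. Good messages are closed under reversal. A copy or a step that reads a good message writes one. At least one source writes a good message and reads nothing. By counting, some sink reads a good message.

*Reachability implies a violation.* Take a computation from $\mathit{Init}$ to $\mathit{Fin}$ with $\ell$ steps, on messages of size $m$. Take a pipeline of length at least $\ell+2$. Restore the original letters in its sketch derivations, and replace each marker production by $2m$ repetitions of a pump that contains its port letters on the appropriate sides. This gives a word of each $P_i$. The symbols of its sketch correspond, in order, to disjoint *blocks* $u^{2m}$ or $v^{2m}$.

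Let the first marker be a source and the last a sink. The other relays are copies. The other stores are forward or backward steps, according to the direction in which they are traversed. These steps follow the given computation up to reversal, padded by reflexivity.

Two repetitions of the pump suffice for each letter of a message. A copy reads in the first and writes in the second. The opening block of a store communicates in the first and pushes in the second, using a call matched in the closing block. The closing block then alternately pops and communicates. All other statements idle.

Joined symbols have the same time and lie in distinct threads. Execute each maximal group of joined symbols in order of time. To do so, idle its threads up to their blocks, and then pass the message along the group one letter at a time. Finally, idle all threads to the end. This run violates the triple. ∎

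### The Decision Procedure

**Proof of Lemma 6.1.** The colours of the productions along a maximal chain of nested stores form consecutive groups. So there are three stores of one colour $C$, each immediately inside the previous one. Their sketch has the form

$$x\ \langle_{a_1}\ y_1\ \langle_{a_2}\ y_2\ \langle_{a_3}\ z\ \rangle_{b_3}\ y_2'\ \rangle_{b_2}\ y_1'\ \rangle_{b_1}\ x',$$

where $y_j$, $y_j'$, and $z$ are well-bracketed. Fix $X\in C$. By omitting markers from the given derivation, we get $X\Rightarrow^*y_jX$, $X\Rightarrow^*Xy_j'$, and $X\Rightarrow^*z$. The start symbol derives $xXx'$. Also, $X\to\langle_{a_i}X\rangle_{b_j}$ is a production for all $i,j$.

Consequently, we may erase some of the six displayed brackets, as long as we keep equally many opening and closing ones. The result is a sketch. The remaining brackets are matched anew, and all other markers are unchanged. We keep all times.

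Name the three stores $e,e',e''$ in their order along the pipeline. Consider the stretch of the pipeline between $e$ and $e'$, and the stretch between $e'$ and $e''$. If one stretch connects an opening bracket to a closing bracket, keep only that stretch and those two brackets. They form a circuit.

Otherwise, since the stretches use different brackets of $e'$, one connects two opening brackets and the other connects two closing brackets. Keep both stretches and these four brackets. Each of the two new stores connects the stretches, so again we have a circuit. ∎

**Proof of Lemma 6.2.** All nonterminals of a colour $C$ derive each other in the sketch grammar. So they generate the same language $M(C)$. Let

$$K=\bigcup_{a\in\mathrm{Left}(C),\ b\in\mathrm{Right}(C)}\langle_a\,M(C)\,\rangle_b.$$

If $C$ is nonlinear, then $M(C)=(D\cup K)^*$. Here $D$ is the union of the relays of $C$ and the languages of the other colours reachable from $C$. One inclusion follows from $X\Rightarrow^*XX$, and the other by induction on derivations.

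If $C$ is linear, then $M(C)=A^*(E\cup K)A'^*$, with the following notation.

- $A$ is the union of the left relays of $C$ and the languages of $Y$, for productions $X\to YZ$ with $X,Z\in C$.
- $A'$ is defined symmetrically on the right.
- $E$ is the union of the languages of those right-hand sides of $C$ that contain no nonterminal of $C$.

For one inclusion, follow the unique path of $C$-nodes in a derivation until its first store or its exit from $C$. For the other, note that each $X\in C$ derives $yX$ for $y\in A$, and $Xy'$ for $y'\in A'$.

For depth at most $d$, use depth at most $d-1$ inside $K$, and omit $K$ if $d=0$. Each substitution lowers either the colour or $d$. The unfolded regular expression therefore has polynomial height, and a node of its syntax tree is described by its path from the root. The standard automaton with two states per node is as required. ∎

**Proof of Theorem 6.3.** *Upper bound.* Put $d=2\chi+1$. Removing an end marker lowers the depth of a pipeline by at most one. By Lemma 6.1 and Proposition 3.6, the skeleton is therefore wild if and only if some pipeline has depth exactly $d$, or the pipelines of depth at most $d$ have unbounded length.

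A *junction* of a pipeline is a maximal group of symbols connected by joins. It has at most one symbol per thread. A pipeline of length $\ell$ has $\ell+1$ junctions. Encode the pipeline by listing its junctions, with their joins, in order of time. Ties involve disjoint threads and can be broken arbitrarily. Conversely, positions in such a list can serve as times.

A finite automaton recognizes the encodings of depth at most $d$. It runs the automata of Lemma 6.2 on the projections to the threads. It also keeps the at most $nd$ open stores, and records which of them are already connected. It rejects if a cycle is closed, and it requires exactly two ports to remain unjoined overall. These conditions say that the markers form one path.

The states have polynomial size. In polynomial space we can therefore search for an accepting path that reaches depth $d$, or for an accepting path through a cycle that reads a junction.

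*Lower bound.* Wrochna [23] gives a fixed digraph, with vertex set $V$, for which the following problem is PSPACE-complete. Given two walks $x,y\in V^m$, can $x$ be turned into $y$ by changing one letter at a time, so that every intermediate word is a walk? We construct a skeleton that is wild exactly when the answer is yes.

Choose $q=O(m)$ with $2^q>|V|^m$. Write $L^{\le}$ for the concatenation of at most $2^q$ words of $L$. Union, concatenation, and $L^{\le}$ can be implemented by polynomially many non-recursive productions, using repeated squaring and padding letters without conflicts.

The only recursion is in *gadgets*. Each gadget has its own internal letters $\mathit{in}$ and $\mathit{out}$, and is of one of three kinds.

- A *loop* generates $(\mathit{in}\ \mathit{out})^*$.
- A *forward gadget* with centre $L$ generates $\bigcup_k(\mathit{in}\ c)^kL\,(r\ \mathit{out})^k$.
- A *backward gadget* generates $\bigcup_k(\mathit{out}\ c)^k(r\ \mathit{in})^k$.

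For each position $j$ and each $p\in\{0,1\}$, there is a thread $(j,p)$ with forward gadgets $F(j,p,v)$ for $v\in V$. For each $j$ there is also a thread that consists of one backward gadget $R(j)$. Finally, there are two *clock* threads.

A *wire* from a gadget $g$ to a gadget $g'$ is a sequence of fresh loops, with the first in clock 1 and the last in clock 2. Along $g$, the wire, and $g'$, each $\mathit{out}$ conflicts with the next $\mathit{in}$. There are no other conflicts. We use the following wires.

- A *start wire* leads from $R(j)$ to $F(j,0,x_j)$.
- An *end wire* leads from $F(j,p,y_j)$ to $R(j+1)$, where $R(m+1)=R(1)$.
- A *move wire* leads from $F(j,p,v)$ to $F(j,1-p,v')$, for each walk $uv'u'$. Between its clock loops it has four more loops: a *$u$-test* in each of the threads $(j-1,0)$ and $(j-1,1)$, and a *$u'$-test* in each of $(j+1,0)$ and $(j+1,1)$. For $j=1$ and $j=m$, the missing neighbour is omitted.

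Thread $(j,p)$ is $(\bigcup_vF(j,p,v))^{\le}$. The centre of $F(j,p,v)$ is $T^{\le}$, where $T$ is the union of the $v$-tests of this thread. Each clock is $S^{\le}M^{\le}E^{\le}$, where $S$, $M$, and $E$ are the unions of its start, move, and end loops.

Suppose that $x$ can be turned into $y$. Then fewer than $2^q$ changes suffice. Schedule the $m$ start wires, then one move wire per change, and then the $m$ end wires. Between consecutive wires of position $j$, put a forward store for its current value, alternating between $(j,0)$ and $(j,1)$. The other of these two threads hosts its tests in a gadget for the same value, with no store. The backward stores connect the end wire of each position to the start wire of the next. This is a circuit, so the skeleton is wild.

Conversely, suppose that the skeleton is wild. Each letter conflicts with letters of at most one thread. So a relay $[aa]$ cannot be interior to a pipeline, since its neighbours would be two symbols of one thread at the same time. Every interior marker thus has the ports $\mathit{in}$ and $\mathit{out}$ of one gadget. After reversing the pipeline if necessary, it follows the wires in their given direction.

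Between two backward stores, the pipeline moves forward in time, so its stores there are not nested. A thread has at most $2^q$ pairwise non-nested stores. A sufficiently long pipeline therefore has $m+1$ backward stores. It then contains, for each $j$, a *strand* of forward stores from a start wire of $j$ to an end wire of $j$.

Clock 1 gives the wires of these strands distinct times, with all starts before all moves and all moves before all ends. Between consecutive moves, the current stores of the strands spell a word in $V^m$. The first such word is $x$, and the last is $y$.

Consider a move at position $j$ that uses the walk $uv'u'$. At that time, strand $j-1$ has an open store in one of its two threads. The $u$-test in that thread lies inside this store, so the store has value $u$. Likewise, position $j+1$ has value $u'$. Every move therefore turns a walk into a walk, and $x$ can be turned into $y$.

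Thus wildness is PSPACE-hard. Since PSPACE is closed under complement, so is tameness. ∎
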